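# Order-Independent Limits of Predictive Control via Dissipative Behavior Synthesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dissipative behavior synthesis minimizes a cost online while conditions in quadratic difference form (QdF) enforce a dissipation inequality. This paper asks when such a design can approach the lowest cost that the inequality permits. We consider linear time-invariant plants with $m$ manipulated variables, a strictly feasible $\ell_2$-gain bound $\gamma$, an average quadratic cost and i.i.d. disturbances with a positive density, under standard regularity assumptions. The storage is a nonnegative QdF of the plant variables, and the conditions must be feasible after every past. Let $\gamma_r$ be the best gain attainable by adding a linear correction of rank at most $r$ to the cost-optimal linear law. The optimal cost can be approached if $\gamma>\gamma_{m-1}$. If $\gamma<\gamma_{m-1}$, it is missed by a margin that does not depend on the order of the QdFs, the controller network or the optimizer. For scalar local conditions that can be solved one after another, the threshold is $\gamma_0$. Quadratic storage thus uses up one control channel, and scalar local conditions use up all of them. An example developed along the way shows that the loss can be almost half of the open-loop cost when the optimal cost is zero.

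## I. Introduction

An interconnected plant is usually operated with two goals. It should run economically under its everyday disturbances, and it should attenuate every disturbance, however unusual. Dissipativity [2] separates these goals. A dissipation inequality secures the second, and the freedom it leaves is spent on the first.

Yan, Bao and Huang [1] built a distributed data-driven predictive controller on this idea. Following [3], they regard dissipativity as a behavior in which the storage is a latent variable. They tie the storage to the plant through a quadratic difference form (QdF) [4], and split the resulting inequality into local QdF conditions under which the controllers optimize. For analysis, quadratic storage is known to be a mild restriction: a QdF storage of a linear system is a function of the state [5], and its order can be bounded in advance [6]. One might therefore expect that QdFs of sufficiently high order also lose nothing in synthesis.

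The literature suggests that the question is delicate. Mixed $H_2/H_\infty$ control is mostly studied over linear controllers [7], [8], although nonlinear solutions arise in mixed filtering [9]. Dissipation that is not needed now can be saved for later, as in moving horizon $H_\infty$ control [10], dissipativity-based predictive control [11] and energy tanks [12]. These methods keep an explicit account of the savings, whereas a QdF sees only a window of plant variables. Recent lower bounds for data-driven predictive control [13] concern statistical risk. We know of no bound on the cost incurred by the quadratic form of the storage itself.

In this paper we characterize when that cost vanishes, for $\ell_2$-gain supply rates, average quadratic costs and designs that are feasible after every past. Under the assumptions of Section II, and apart from the boundary case, the optimum can be approached exactly when a rank condition leaves one input direction free to carry the savings (Theorem 5). With one scalar condition per manipulated variable, it can be approached only if the optimal linear law already meets the gain bound (Theorem 7). Both lower bounds assume a positive disturbance density, and they hold even if the model is known and all past measurements are shared. These lower bounds and their matching thresholds are our contribution. The idea of saving dissipation, and the fact that an explicit account removes the loss, belong to the line of work in [9]–[12]. We prove the version we need and claim no novelty for it.

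Section II sets up the problem, and Section III derives three properties shared by QdF designs of every order. Section IV contains the main results, Section V quantifies the loss in an example, and Section VI concludes. Proofs are collected in the Appendix.

**Notation.** The Euclidean norm is $|\cdot|$, and $|x|_P^2=x^\top Px$. The $\ell_2$ norm over the interval under discussion is $\|\cdot\|$. The unit delay is $\lambda$, and $H_\infty$ consists of the real matrix power series in $\lambda$ that are bounded on the unit disc. The rank of such a series is its normal rank. For a series $Y$, $Y_h$ is its $h$-step Toeplitz matrix. A trajectory is *from rest* if its past is zero. The difference of two trajectories is denoted by $\Delta$, and $y_+=\max\{y,0\}$.

## II. Preliminaries and Problem Formulation

### A. The Interconnected System

We write the whole network as
$$
\begin{aligned}
x(k+1)&=Ax(k)+Bu(k)+Ed(k),\qquad x(0)=0,\\
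z&=\operatorname{col}(Cx,u),\qquad e=C_ex+D_eu,
\end{aligned}\tag{1}
$$
with $u(k)\in\mathbb R^m$. The supply rate is $s=\gamma^2|d|^2-|z|^2$. As in [1], $d(k)$ is unknown when $u(k)$ is chosen. A *controller* is any measurable rule that determines $u(k)$ from $k$ and $d(0),\dots,d(k-1)$. It is *admissible* if $\sum_{k<t}s(k)\ge0$ for all $t$ and all $d$, that is, if the closed loop has a nonnegative storage that starts at zero. Its cost is
$$
J=\limsup_{t\to\infty}\frac1t\sum_{k<t}\mathbb E|e(k)|^2 .
$$
The following are assumed throughout.

- **(A1)** $(C,A)$ is detectable, $D_e$ is injective, and $\begin{bmatrix}A-\zeta I&B\\C_e&D_e\end{bmatrix}$ is injective for $|\zeta|=1$.
- **(A2)** Some stabilizing state feedback makes the gain from $d$ to $z$ less than $\gamma$.
- **(A3)** In the cost, the $d(k)$ are i.i.d. with zero mean and $0<\rho:=\gamma^2\mathbb E|d(k)|^2<\infty$.

By detectability, trajectories from rest satisfy
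$$
\|x\|\le C_0(\|z\|+\|d\|)\tag{2}
$$
on every interval $[0,h)$, with $C_0$ independent of $h$.

**Example 1.** For $i=1,\dots,m$, subsystem $i$ suffers an upset $x_i(k+1)=\alpha_ia_i(k)$, where $\alpha_1\ge\dots\ge\alpha_m>0$. The input $u_i$ should cancel it, so $e=u-x$. One further stable subsystem is driven by a scalar disturbance $b$ and affects neither $e$ nor $z$; we omit its state. The network-wide specification limits the gain from $d=\operatorname{col}(a,b)$ to the control effort $z=u$. The disturbance $a$ has covariance $\sigma^2I$, and $b$ is independent of $a$ with variance one. We assume $\sigma^2\sum_i\alpha_i^2\le\gamma^2$. ∎

### B. QdF Designs

For an order $L\ge1$, define the past window
$$
\xi(k)=\operatorname{col}\big(x(k-L),u(k-L),d(k-L),\dots,u(k-1),d(k-1)\big),
$$
with all variables zero at negative times. Let $\Xi$ be the subspace of windows reachable from rest, and let $\xi^+$ denote the next window. Every QdF in the last $L$ samples of the plant variables is a quadratic form in $\xi$.

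A *QdF design* consists of a partition $u=\operatorname{col}(u^1,\dots,u^N)$ and quadratic forms $V(\xi)$ and $q_j(\xi,u^1,\dots,u^j)$ such that, for all $\xi\in\Xi$:

- **(Q1)** $V(\xi)\ge0$;
- **(Q2)** for every $j$ and all $u^1,\dots,u^{j-1}$, some $u^j$ gives $q_j\ge0$;
- **(Q3)** $s-V(\xi^+)+V(\xi)\ge\sum_jq_j$ for all $u$ and $d$.

These are the properties that the conditions of [1, Theorem 12] are written to enforce. In particular, (Q2) is the requirement that no past be excluded, which is imposed there for recursive feasibility.

A trajectory *obeys* the design if $q_j(k)\ge0$ for all $j$ and $k$. A controller obeys it if all its trajectories do, and it is then admissible. We call $q_j(k)$ the *slack*. A design is *scalar* if $N=m$.

**Remark 1.** Any family of local conditions that satisfies (Q3) and is jointly feasible after every past can be summed into a design with $N=1$. A lower bound for $N=1$ therefore covers every controller network, whichever current variables it shares. It also covers every prediction horizon and optimizer, as long as the applied moves satisfy the conditions.

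### C. The Benchmark Cost

For a stabilizing gain $K$, let $J(K)$ and $Z(K)$ be the steady-state values of $\mathbb E|e|^2$ and $\mathbb E|z|^2$ under $u=Kx$. Let $K_\mu$ be the optimal gain for the stage cost $|e|^2+\mu|z|^2$.

**Lemma 1.** There is a smallest $\mu\ge0$ with $Z(K_\mu)\le\rho$. For this $\mu$, put $K_*=K_\mu$, $J_*=J(K_*)$ and $c=u-K_*x$. There is $\beta>0$ such that every admissible controller satisfies
$$
J\ge J_*+\beta\liminf_{t\to\infty}\frac1t\sum_{k<t}\mathbb E|c(k)|^2 .
$$

*Proof:* This is given in Appendix A.

The law $u=K_*x$ meets the specification on average, but usually not for every disturbance. With the correction $c$ as the input, the plant is stable and
$$
z=Td+Sc
$$
for stable rational $T$ and $S$. For $r=0,\dots,m$, define
$$
\gamma_r=\inf\{\|T+SY\|_\infty:\ Y\in\lambda H_\infty,\ \operatorname{rank}Y\le r\}.\tag{3}
$$
This is the best gain that can be reached by correcting the optimal law through $r$ channels. We have $\gamma_m\le\dots\le\gamma_0=\|T\|_\infty$, and (A2) gives $\gamma_m<\gamma$. When $\mu>0$, the gain $K_*$ and the levels $\gamma_r$ depend on $\gamma$, which is fixed throughout.

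**Example 2** (Example 1 continued). The optimal law is $u=x$, with $J_*=0$. Here $T=\lambda[\operatorname{diag}(\alpha_i)\ \ 0]$ and $S=I$. Cancelling the first $r$ channels gives gain $\alpha_{r+1}$, and the Eckart–Young theorem at points approaching the unit circle shows that this is optimal. Hence $\gamma_r=\alpha_{r+1}$ for $r<m$, and $\gamma_m=0$. ∎

### D. Problem Formulation

Let $J_{\rm Q}$ be the infimum of $J$ over all orders, all QdF designs and all controllers that obey them. Let $J_{\rm loc}$ be the same infimum over scalar designs. Then $J_*\le J_{\rm Q}\le J_{\rm loc}$.

**Problem 1.** Determine when $J_{\rm Q}=J_*$ and when $J_{\rm loc}=J_*$, and how large the loss can be otherwise.

## III. Behaviors Defined by QdF Conditions

We need properties that hold uniformly in the order. The first says that each local condition confines $u^j$ to an ellipsoid, and it bounds the effect of leaving that ellipsoid.

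**Lemma 2.** In every QdF design,
$$
q_j=|p_j|^2-|v_j|^2,
$$
where $p_j$ is linear in $(\xi,u^1,\dots,u^{j-1})$, and $v_j$ is linear in $(\xi,u^1,\dots,u^j)$ with an invertible coefficient on $u^j$. Suppose that a trajectory from rest on $[0,h)$ satisfies $|v_j(k)|\le|p_j(k)|+\eta_{jk}$ with $\eta_{jk}\ge0$. Then $\|z\|$ and all the $|p_j(k)|$ are at most $\gamma\|d\|+\sum_{j,k}\eta_{jk}$.

*Proof:* This is given in Appendix B.

We call $|p_j|$ the *radius* and drop the index when $N=1$. The lemma applies to the difference of two trajectories with a common past, because $p_j$ and $v_j$ are linear.

For a scalar design, give the pair $(j,k)$ the *type* $+$ if $v_j(k)>q_j(k)$, the type $-$ if $v_j(k)<-q_j(k)$, and the type $0$ otherwise. Over $h$ steps there are $3^{mh}$ type patterns, whatever the order.

**Lemma 3.** Let two trajectories obey a scalar design, share their past, and have the same type pattern over the next $h$ steps. If $W$ is the total slack of the first over these steps, then
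$$
\|\Delta z\|\le\gamma\|\Delta d\|+2W+mh .
$$

*Proof:* This is given in Appendix B.

Within one pattern, the controller is therefore almost as restricted as a linear one. For vector conditions, a restriction remains in one direction.

**Lemma 4.** Let two trajectories obey a design with $N=1$ and agree in everything that precedes $d(k-1)$, including $u(k-1)$. There is a unit vector $n$, depending only on the first trajectory, such that
$$
\langle n,\Delta u(k)\rangle\le\gamma|\Delta d(k-1)|+\sqrt{q(k)} .
$$
Here $q(k)$ is the slack of the first trajectory, and $\Delta$ is the second minus the first.

*Proof:* This is given in Appendix B.

## IV. Limits of the Control Design

### A. The Price of Quadratic Storage

**Theorem 5.** Under (A1)–(A3), the following hold.

1. If $\gamma<\gamma_{m-1}$ and $d(k)$ has an almost everywhere positive density, then $J_{\rm Q}>J_*$.
2. If $\gamma>\gamma_{m-1}$, then $J_{\rm Q}=J_*$.
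3. Suppose that the controller has one extra scalar variable, which may appear in the QdFs but does not act on the plant. Then the infimum over QdF designs is $J_*$. In particular, $J_*$ is the infimum over all admissible controllers.

*Proof:* Part 1 is proved in Appendix C, and parts 2 and 3 in Appendix D.

To follow the optimal law, a controller must save dissipation in favorable periods and spend it in unfavorable ones. A QdF can retain such savings through squares of linear functionals of past variables. If some admissible correction has rank below $m$, one input direction is unused by both it and the optimal law. The savings can then be written into that direction at a very small amplitude.

Part 1 shows that nothing else works. This is not obvious, since the coefficients of the QdFs are unbounded, and arbitrarily small tracking errors may therefore carry arbitrarily large amounts of stored energy.

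**Corollary 6.** If $m>\dim d$, then $J_{\rm Q}=J_*$. If $m=1$, $d(k)$ has an almost everywhere positive density, and $u=K_*x$ has gain greater than $\gamma$, then $J_{\rm Q}>J_*$.

Indeed, $\gamma_{m-1}=\gamma_m$ in the first case, and $\gamma_{m-1}=\gamma_0$ in the second.

**Remark 2.** The construction for part 2 uses a fixed order and lets one coefficient grow. It supplies a particular periodic rule for choosing among the feasible moves. We do not claim that a given receding horizon optimizer makes the same choices, or that the construction tolerates measurement noise.

### B. The Price of Scalar Local Conditions

A common distributed arrangement gives each controller one manipulated variable. In that case spare directions no longer help.

**Theorem 7.** Under (A1)–(A3), $J_{\rm loc}=J_*$ if $\gamma>\gamma_0$. If $\gamma<\gamma_0$ and $d(k)$ has an almost everywhere positive density, then $J_{\rm loc}>J_*$.

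*Proof:* This is given in Appendix E.

Controller $j$ may use the entire past of the network and the current moves of controllers $1,\dots,j-1$. The loss in Theorem 7 is therefore not caused by missing measurements. It is caused by imposing $m$ scalar inequalities instead of their sum.

**Example 3** (Example 2 continued). Let $m=2$, let the disturbances be Gaussian, and let $\alpha_2<\gamma<\alpha_1$. Then $J_{\rm Q}=0<J_{\rm loc}$. A single global condition approaches perfect cancellation, while no scalar design does. If instead $\gamma<\alpha_2$, then $J_{\rm Q}>0$ as well, although $J_*=0$. ∎

## V. Numerical Example

The margins obtained from the proofs of Theorems 5 and 7 may be very small. To see how large the loss can be, we continue Example 1 with $\alpha_i=1$ and $m\sigma^2\le\gamma^2<1$. The open-loop cost is $m\sigma^2$, and $J_*=0$. Let $G$ be a standard Gaussian vector in $\mathbb R^m$.

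**Proposition 8.** In this example the following hold.

1. *Rare upsets.* Let $a(k)=0$ with probability $1-\nu$, and let $a(k)$ be distributed as $\sigma G/\sqrt\nu$ otherwise. With $\tau=\sqrt{\nu/(1-\nu)}$,
$$
\sqrt{J_{\rm Q}}\ \ge\ \frac{\sigma\sqrt{\mathbb E(G_1-\gamma|G|)_+^2}-\tau\sqrt\rho}{1+\tau}.
$$
2. *Gaussian upsets.* Let $a(k)$ be distributed as $\sigma G$. For fixed $m$, as $\gamma\to0$ and $\gamma/\sigma\to\infty$,
$$
J_{\rm Q}=\sigma^2\exp\Big(-(1+o(1))\frac{\gamma^2}{2\sigma^2}\Big).
$$

*Proof:* This is given in Appendix F.

For $m=1$, the first bound gives $\liminf_{\nu\to0}J_{\rm Q}\ge(1-\gamma)^2\sigma^2/2$. This holds however small $\sigma/\gamma$ is, that is, however loose the specification is on average. For instance, $\gamma=\sigma=10^{-2}$ and $\nu=10^{-4}$ give $J_{\rm Q}\ge0.46\,\sigma^2$. Every QdF design then leaves at least 46% of the open-loop cost, while admissible controllers can remove essentially all of it.

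The second statement is sharp in the exponent. In its regime, a QdF design needs $\gamma\sim\sigma\sqrt{2\ln(1/\varepsilon)}$ to reduce the cost to $\varepsilon\sigma^2$. With unrestricted storage, $\gamma=\sigma\sqrt m$ suffices for every $\varepsilon>0$.

## VI. Conclusion

For $\ell_2$-gain specifications and designs that are feasible after every past, we have located the point beyond which higher-order QdFs cannot recover the optimal average cost. Under our assumptions, the threshold is $\gamma_{m-1}$ for general QdF designs and $\gamma_0$ for scalar local ones. Below the first threshold, the design of [1] must be changed in kind, for example by keeping the storage as a separate variable.

We have not decided the boundary cases $\gamma=\gamma_{m-1}$ and $\gamma=\gamma_0$. It also remains to find the threshold for partitions with $1<N<m$, and to determine what is gained by requiring feasibility only on the controlled behavior.

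## Appendix: Proof of Results

Both general lower bounds start from the following observation. For a controller that obeys a design, (Q1) and (Q3) give
$$
\sum_{k<t}\mathbb E\sum_jq_j(k)\le\rho t.\tag{4}
$$
Suppose that $\liminf_t t^{-1}\sum_{k<t}\mathbb E|c(k)|^2<\varepsilon$, and fix $h$. Split a suitable long interval into windows of length $h$, choose the best window, and condition on what precedes it. This produces a *fixed past* after which
$$
\mathbb E\big[W/\rho+\|c\|^2/\varepsilon\big]\le3h\tag{5}
$$
over the next $h$ steps, where $W$ is the total slack. The disturbances in this window retain their original law.

### A. Proof of Lemma 1

By (A1) and (A2), the Riccati equation for $|e|^2+\mu|z|^2$ has a stabilizing solution $X\ge0$ that is continuous in $\mu\ge0$ [14]. It satisfies
$$
|e|^2+\mu|z|^2+|Ax+Bu|_X^2-|x|_X^2=|u-K_\mu x|_R^2
$$
with $R>0$. The gain $K$ in (A2) has $Z(K)<\rho$, and optimality gives $Z(K_\mu)\le Z(K)+J(K)/\mu$. So the smallest $\mu$ exists, and continuity gives $\mu(Z(K_*)-\rho)=0$. Consequently $\mathbb E|Ed(k)|_X^2=J_*+\mu\rho$.

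For an admissible controller, summation and expectation give
$$
\sum_{k<t}\mathbb E\big(|e|^2+\mu|z|^2\big)+\mathbb E|x(t)|_X^2=t(J_*+\mu\rho)+\sum_{k<t}\mathbb E|c|_R^2 .
$$
Admissibility gives $\sum_{k<t}\mathbb E|z|^2\le\rho t$. By (2), $\mathbb E|x(t)|^2$ is bounded along a subsequence. Divide by $t$ along that subsequence, and take $\beta$ to be the smallest eigenvalue of $R$. ∎

### B. Proofs of Lemmas 2, 3 and 4

*Lemma 2.* Take $\xi=0$, $d=0$ and $u^i=0$ for $i<j$. Let $u^j$ be arbitrary, and choose the later blocks by (Q2). Then (Q1) and (Q3) give $q_j\le-|u^j|^2$. Completing the square in $u^j$ yields $q_j=\max_{u^j}q_j-|v_j|^2$. The maximum is a nonnegative quadratic form by (Q2), so it equals $|p_j|^2$ for some linear $p_j$.

Summing (Q3) along any trajectory from rest gives
$$
\|z\|^2+\|p\|^2\le\gamma^2\|d\|^2+\|v\|^2.\tag{6}
$$
Number the pairs $(k,j)$ lexicographically by an index $i$, and put
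$$
\beta_i=\gamma^2\|d\|^2+\sum_{i'<i}\big(|v_{i'}|^2-|p_{i'}|^2\big).
$$
Modify the inputs from position $i$ onward so that $v=0$ there. This does not change $p_i$, and (6) for the modified trajectory gives $|p_i|^2\le\beta_i$. Hence
$$
\beta_{i+1}\le\beta_i+2\eta_i|p_i|+\eta_i^2\le\big(\sqrt{\beta_i}+\eta_i\big)^2 .
$$
By induction, every $\sqrt{\beta_i}$ is at most $\gamma\|d\|+\sum\eta_{i'}$. By (6), $\|z\|^2$ is at most the final value of $\beta$. ∎

*Lemma 3.* Consider one pair $(j,k)$, and mark the second trajectory by a prime. If the type is $+$ or $-$, then $0\le|p|-|v|=q/(|p|+|v|)\le1/2$, and likewise for the second trajectory. Since $v$ and $v'$ have the same sign, $|\Delta v|\le|\Delta p|+1/2$.

If the type is $0$, then $|v|\le q$ and $|p|\le\sqrt{q^2+q}\le q+1/2$. Hence
$$
|\Delta v|\le|v|+|p'|\le|\Delta p|+2q+1/2 .
$$
Apply Lemma 2 to the difference, with $\eta_{jk}=2q_j(k)+1$. ∎

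*Lemma 4.* At time $k$, let $\theta$ be a unit vector with $v=|v|\theta$, and let $H$ be the coefficient of $u$ in $v$. Then
$$
\langle\theta,\Delta v\rangle\le|p'|-|v|\le|\Delta p|+\sqrt q .
$$
In the difference trajectory, replace $\Delta u(k)$ by the input $\tilde u$ for which $v(k)=\theta(|\Delta p|+\sqrt q)$. Lemma 2, applied to the steps $k-1$ and $k$ with zero disturbance at $k$, gives $|\tilde u|\le\gamma|\Delta d(k-1)|+\sqrt q$. Moreover, $\langle H^\top\theta,\Delta u(k)-\tilde u\rangle\le0$. Take $n=H^\top\theta/|H^\top\theta|$. ∎

### C. Proof of Theorem 5, Part 1

Suppose that $J_{\rm Q}=J_*$. By Lemma 1 and Remark 1, there are designs with $N=1$, indexed by $n$, and controllers that obey them, for which
$$
\liminf_t\frac1t\sum_{k<t}\mathbb E|c(k)|^2<\varepsilon_n\to0 .
$$
We pass to subsequences freely. "Bounded" means uniformly in $n$.

**Step 1: admissible linear corrections.** Let
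$$
\mathcal Y=\{Y\in\lambda H_\infty:\|T+SY\|_\infty\le\gamma\}.
$$
By (2), $\mathcal Y$ is bounded in $H_\infty$. It is closed under coefficientwise convergence, and hence compact in that topology. By Lemma 2 and (2), every time-invariant law $v=\Theta p$ with $\|\Theta\|\le1$ gives $c=Yd$ for some $Y\in\mathcal Y$.

Since $\gamma<\gamma_{m-1}$, every $Y\in\mathcal Y$ has a nonzero $m\times m$ minor. The nonvanishing of a given Taylor coefficient of a minor is an open condition. By compactness, there is $\kappa$ such that every $Y\in\mathcal Y$ has a minor vanishing to order at most $\kappa$ at $\lambda=0$. Cramer's rule then gives a formal power series $Y^\sharp$ with $YY^\sharp=\lambda^\kappa I$. This has the following consequence.

> **(P)** For $Y\in\mathcal Y$, every input sequence that vanishes before a time $k\ge\kappa$ equals $Yd$ for some $d$ that vanishes before $k-\kappa$. In particular, the range of $Y_h$ has codimension at most $m\kappa$.

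**Step 2: the radius must be large.** Since $\gamma<\|T\|_\infty$, there are $h_0$ and $\delta$ with $\|T_{h_0}\delta\|-\gamma\|\delta\|=1$. Put $r=m\kappa+1$ and $h=r(h_0+\kappa)$. Define blocks of length $h_0$ by
$$
I_i=\big[\,i(h_0+\kappa)-h_0,\ i(h_0+\kappa)\big),\qquad i=1,\dots,r .
$$
For each $n$, fix a past as in (5), and call the following window $[0,h)$. On this window the controller is a function $c_n(d)$. The density is positive almost everywhere, so (5) implies that $c_n\to0$ in Lebesgue measure on bounded sets.

Fix $b>0$ and a block. Suppose that the disturbance $d$ produces $|p(k)|\le b$ throughout the block. Compare it with $d+R\delta$, where $\delta$ is placed on the block and $R=2h_0b+1$. On the block,
$$
|\Delta v|\le|p|+|p'|\le|\Delta p|+2b .
$$
Lemma 2 gives $\|RT_{h_0}\delta+S_{h_0}\Delta c\|\le\gamma R\|\delta\|+2h_0b$, so $\|S_{h_0}\Delta c\|\ge1$. Since $c_n(d)$ and $c_n(d+R\delta)$ both tend to zero in measure, the set of such $d$ in the unit cube has measure tending to zero.

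A diagonal argument, together with Markov's inequality for the slack, now gives $b_n\to\infty$, $\varepsilon_n'\to0$ and a constant $\bar W$ with the following property. For a set of $d$ of measure at least $1/2$ in the unit cube, there is an input $c$ such that
$$
\|c\|\le\varepsilon_n',\qquad0\le q(k)\le\bar W\ \ (0\le k<h),\qquad\max_{k\in I_i}|p(k)|\ge b_n\ \ (1\le i\le r).\tag{7}
$$

**Step 3: linearization.** With the past fixed, $q(k)$ and $|p(k)|^2$ are polynomials of degree at most two in $(d,c)$. The number of these variables does not depend on the order of the design. The solution sets of (7) thus belong to one semialgebraic family, parametrized by the polynomial coefficients and the constants in (7).

We use three standard facts [15, Chapters 3, 6 and 7]:

- A semialgebraic family of sets admits a semialgebraic selection from its nonempty fibers.
- A semialgebraic function is $C^1$ on an open subset of full measure in its domain.
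- In a semialgebraic family of functions, the restrictions to coordinate lines split into a uniformly bounded number of points and intervals of continuous monotonicity.

The last two facts and Fubini's theorem give $\int|\nabla f|\le C\sup|f|$ for every member $f$ of such a family with domain in the unit cube. The constant $C$ depends only on the family.

Let $\tilde c_n(d)$ be a selection of solutions of (7). Apply the integral bound to the coordinates of $\tilde c_n$ and to the slacks along $\tilde c_n$. Since the domain has measure at least $1/2$, there is a point at which the derivative $D_n$ of $\tilde c_n$ is $O(\varepsilon_n')$ and the gradients of all the slacks are bounded.

Let $p^\circ,v^\circ$ denote the values on the trajectory at this point. Choose $k_i\in I_i$ with $|p^\circ(k_i)|\ge b_n$. We may assume that the $k_i$ do not depend on $n$. They satisfy $k_1\ge\kappa$ and $k_{i+1}>k_i+\kappa$. Put
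$$
\theta_i=\frac{v^\circ(k_i)}{|p^\circ(k_i)|},\qquad\pi_i=\frac{p^\circ(k_i)}{|p^\circ(k_i)|}.
$$
Then $|\pi_i|=1$, $|\theta_i|\le1$ and $|\theta_i|\to1$. On trajectories from rest, define the linear functionals
$$
\ell_i(d,c)=\langle\theta_i,v(k_i)\rangle-\langle\pi_i,p(k_i)\rangle .
$$
Let $\ell=\operatorname{col}(\ell_1,\dots,\ell_r)$, and let $\Lambda_n$ be the matrix of $c\mapsto\ell(0,c)$. The derivative of $q(k_i)$ along the selection is $-2|p^\circ(k_i)|\,\ell_i(d,D_nd)$. Therefore
$$
D_n\to0,\qquad\sup_{\|d\|\le1}|\ell(d,D_nd)|\to0.\tag{8}
$$

**Step 4: all $r$ singular values of $\Lambda_n$ diverge.** For each $i$, apply from rest the law
$$
v(k)=\theta_i\langle\pi_i,p(k)\rangle+\theta_i\mathbf 1_{\{k=k_i\}} .
$$
It gives $c=Y^i_nd+f^i_n$ with $Y_n^i\in\mathcal Y$. The sequence $f_n^i$ vanishes before $k_i$, and it is bounded by Lemma 2 and (2). Let $Y^i\in\mathcal Y$ and $f^i$ be subsequential limits.

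By (P), there is a fixed $d^i$ that vanishes before $k_i-\kappa$ and satisfies $Y^id^i=-f^i$ on the window. The input $c^i_n=Y_n^id^i+f_n^i$ then tends to zero. On the trajectory $(d^i,c_n^i)$, Lemma 2 shows that $p$ and $v$ are bounded, and both vanish before $k_i-\kappa$. Hence the $r\times r$ matrix
$$
\Gamma_n=\big[\ell_j(d^i,c_n^i)\big]_{j,i}
$$
is bounded and lower triangular. Its diagonal entries are $(|\theta_i|^2-1)\langle\pi_i,p(k_i)\rangle+|\theta_i|^2$, which tend to one. So $\Gamma_n^{-1}$ is bounded for large $n$.

Let $C_n$ be the matrix with columns $c_n^i-D_nd^i$. By (8), $C_n\to0$ and $\Lambda_nC_n=\Gamma_n+o(1)$. The $r$th singular value of $\Lambda_n$ therefore tends to infinity.

**Step 5: contradiction.** Let $Y_n^0\in\mathcal Y$ be given by the law $v=0$, and let $Y^0\in\mathcal Y$ be a subsequential limit. By Lemma 2, the map $d\mapsto\ell(d,Y^0_nd)$ is bounded. Together with (8), this shows that $\Lambda_n\big((Y_n^0)_h-D_n\big)$ is bounded.

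Let $\Pi_n$ be the orthogonal projection onto the row space of $\Lambda_n$. By Step 4, $\Pi_n\big((Y_n^0)_h-D_n\big)\to0$. In the limit, an orthogonal projection $\Pi$ of rank $r=m\kappa+1$ satisfies $\Pi\,(Y^0)_h=0$. This contradicts (P). ∎

### D. Proof of Theorem 5, Parts 2 and 3

**Step 1: a spare channel.** For part 2, choose $Y\in\lambda H_\infty$ of rank at most $m-1$ with $\|T+SY\|_\infty<\gamma$. Since $T$ and $S$ are continuous on the closed disc, the strict inequality survives replacing $Y(\lambda)$ by $Y(t\lambda)$ with $t<1$ close to one.

The real functions analytic near the closed disc form a principal ideal domain. Hence $Y(t\lambda)/\lambda$ factors through dimension $m-1$ over this ring. Replacing both factors by Taylor polynomials, we may assume that $Y$ is polynomial. Its Smith form gives $Y=U\operatorname{col}(\hat Y,0)$, where $U$ is a unimodular polynomial matrix and $\hat Y$ is a strictly causal polynomial matrix with $m-1$ rows. For a constant $M>0$, introduce inputs $g\in\mathbb R^{m-1}$ and $\eta\in\mathbb R$ by
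$$
c=U(\lambda)\operatorname{col}(g,\eta/M).
$$

For part 3, let $\eta$ be the extra variable and put $c=g$. By (A2), there is a strictly causal polynomial $\hat Y$ with $\|T+S\hat Y\|_\infty<\gamma$.

In both cases, with $\eta=0$, the choice $g=0$ is the optimal law, and $g=\hat Yd$ has gain less than $\gamma$. Denote the steady-state values of $\mathbb E|e|^2$ and $\mathbb E|z|^2$ for the latter by $J_f$ and $Z_f$. Then $Z_f<\rho$.

**Step 2: the design.** Let $\chi$ collect $x$ and sufficiently many past values of $(g,\eta/M,d)$. It is the state of a stable system that does not depend on $M$, and $(\hat Yd)(k)=K_f\chi(k)$ for a matrix $K_f$. The strict bounded real lemma [14] gives $P>0$ such that
$$
F=s-|\chi^+|_P^2+|\chi|_P^2
$$
is positive definite in $(\chi,d)$ when $g=K_f\chi$ and $\eta=0$. So $q_0=\min_dF$ is a quadratic form in $(\chi,g,\eta/M)$, and $\psi=F-q_0$ is a nonnegative quadratic form. Define
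$$
\begin{aligned}
V(k)&=|\chi(k)|_P^2+\psi(k-1)+\eta(k-1)^2,\\
q(k)&=q_0(k)+\psi(k-1)+\eta(k-1)^2-\eta(k)^2 .
\end{aligned}
$$
Since $U^{-1}$ is polynomial, these are QdFs of a fixed order. Condition (Q1) holds, and (Q3) holds with equality. The *safe move* $(g,\eta)=(K_f\chi,0)$ gives $q\ge0$, so (Q2) holds.

**Step 3: the controller.** Fix $\tau\in(0,1)$, divide time into periods of length $n$, and take $M=n^3$. In each period, plan $g=K_f\chi$ for the first $\lceil\tau n\rceil$ steps and $g=0$ afterwards.

If the planned $g$ is feasible with $\eta=0$, apply it together with the largest feasible $\eta\in[0,n]$. Otherwise *abort*, and use the safe move for the rest of the period. Use the safe move also at the last step of every period. This controller obeys the design, and it never aborts during the first phase.

We measure $k$ from the start of a period. Write $o_P(n)$ for a term that tends to zero in probability after division by $n$, uniformly over $k\le n$ and over the periods.

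At every step $g$ is either $\hat Yd$ or zero, and $|\eta/M|\le n^{-2}$. By stability, $\chi$, $g$, $z$ and $e$ are bounded by a constant times
$$
\omega(k)=1+\sum_{j\ge0}\alpha^j|d(k-j)|
$$
for some $\alpha\in(0,1)$, where $d$ is extended to an i.i.d. sequence on $\mathbb Z$. The process $\omega$ is stationary and square integrable. Hence $\max_{k\le n}\omega(k)^2=o_P(n)$, and the averages of $\omega^2$ are uniformly integrable.

Until an abort, the trajectory differs from the stationary trajectories of the two linear laws by $O(n^{-2})$ and by two geometrically decaying transients. The ergodic theorem gives
$$
\sum_{j<k}s(j)=(\rho-Z_f)\min\{k,\tau n\}+(\rho-Z(K_*))(k-\tau n)_++o_P(n).\tag{9}
$$
Until an abort occurs or $\eta$ reaches $n$, the maximal choice of $\eta$ makes $q=0$, so $V(k+1)-V(k)=s(k)$. Since $\eta(-1)=0$, it follows that
$$
\eta(k-1)^2=\sum_{j<k}s(j)+o_P(n).
$$
An abort at time $k$ requires $k\ge\tau n$ and $\eta(k-1)^2\le C\omega(k)^2$. Reaching $\eta(k)=n$ requires $\eta(k-1)^2\ge n^2-C\omega(k)^2$. By (9), with $Z_f<\rho$ and $Z(K_*)\le\rho$, both events have probability tending to zero.

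The average cost of a period therefore tends in probability to $\tau J_f+(1-\tau)J_*$. By uniform integrability, it also converges in mean. Let $n\to\infty$ and then $\tau\to0$. Lemma 1 gives the reverse inequality. ∎

### E. Proof of Theorem 7

Let $\gamma>\gamma_0$. The strict bounded real lemma gives $P>0$ such that $s-|x^+|_P^2+|x|_P^2$ is positive definite in $(x,d)$ when $c=0$. For large $\tau$, this form is therefore at least $-\tau|c|^2$ everywhere. Then $V=|x|_P^2$ and $q_j=-\tau c_j^2$ form a scalar design that is obeyed by $u=K_*x$.

Now let $\gamma<\gamma_0$. Choose $h$ and $\delta$ with $\|T_h\delta\|-\gamma\|\delta\|=1$. Starting from $R_1=0$, define for $i=1,\dots,3^{mh}+1$
$$
\begin{aligned}
\nu_i&=\Pr\{\|d-R_i\delta\|\le1\}>0,\qquad W_i=3h\rho/\nu_i,\\
R_{i+1}&=R_i+2W_i+mh+2(\|T_h\|+\|S_h\|+\gamma)+1,
\end{aligned}
$$
where $d$ denotes $h$ consecutive disturbances. Put $\varepsilon=\min_i\nu_i/(3h)$. This number does not depend on the design.

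Suppose that a controller obeying a scalar design has $\liminf_tt^{-1}\sum_{k<t}\mathbb E|c|^2<\varepsilon$, and fix a past as in (5). For each $i$, the unit ball about $R_i\delta$ contains a disturbance for which
$$
W/\rho+\|c\|^2/\varepsilon\le3h/\nu_i .
$$
For this disturbance, $W\le W_i$ and $\|c\|\le1$. Two of the resulting trajectories, say $i<j$, have the same type pattern. Lemma 3 gives
$$
\|\Delta z\|-\gamma\|\Delta d\|\le2W_i+mh .
$$
On the other hand, $\Delta z=T_h\Delta d+S_h\Delta c$ gives
$$
\|\Delta z\|-\gamma\|\Delta d\|\ge R_j-R_i-2(\|T_h\|+\|S_h\|+\gamma)>2W_i+mh .
$$
This is a contradiction. By Lemma 1, $J_{\rm loc}\ge J_*+\beta\varepsilon$. ∎

### F. Proof of Proposition 8

Take a design with $N=1$ and a controller that obeys it. Choose $k$ uniformly from $\{1,\dots,t\}$. Let $\omega$ comprise $k$ and all disturbances before time $k$ except $a=a(k-1)$. Write $u(\omega,a)$ and $q(\omega,a)$ for the input and the slack at time $k$.

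Up to terms that vanish as $t\to\infty$, we have $\mathbb E|u-a|^2\le J$ and, by (4), $\mathbb E q\le\rho$. We suppress these terms. For any reference value $a^\circ$, Lemma 4 gives a unit vector $n$, depending only on $(\omega,a^\circ)$, such that
$$
\begin{aligned}
|u(\omega,a)-a|&\ge\langle n,a\rangle-\gamma|a|-X,\\
X&=|u(\omega,a^\circ)|+\gamma|a^\circ|+\sqrt{q(\omega,a^\circ)} .
\end{aligned}\tag{10}
$$
The law of $a$ is rotation invariant, so the direction $n$ does not affect the expectations below.

*Part 1.* Take $a^\circ=0$. This value has probability $1-\nu$, so
$$
(\mathbb EX^2)^{1/2}\le\frac{\sqrt J+\sqrt\rho}{\sqrt{1-\nu}} .
$$
Apply (10) on the event of an upset and use Minkowski's inequality. This gives
$$
\sqrt J\ge\sigma\sqrt{\mathbb E(G_1-\gamma|G|)_+^2}-\tau(\sqrt J+\sqrt\rho),
$$
which rearranges to the claim.

*Part 2.* For the lower bound we may assume $J\le m\sigma^2$. Let $a^\circ$ be an independent copy of $a$. Then
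$$
(\mathbb EX^2)^{1/2}\le\gamma':=\sqrt\rho+3\sigma\sqrt m=(1+o(1))\gamma .
$$
For fixed $\epsilon>0$, the event $X\le(1+\epsilon)\gamma'$ has probability at least $1-(1+\epsilon)^{-2}$. Since $a$ is independent of $(n,X)$, (10) gives
$$
J\ge\sigma^2\big(1-(1+\epsilon)^{-2}\big)\Pr\{G_1-\gamma|G|\ge(1+\epsilon)\gamma'/\sigma+1\}.
$$
The last event occurs when $G_1\ge((1+\epsilon)\gamma'/\sigma+2)/(1-\gamma)$ and the remaining coordinates have norm at most one. Its probability is therefore at least $\exp\big(-(1+\epsilon)^2(1+o(1))\gamma^2/(2\sigma^2)\big)$. Let $\epsilon\to0$.

For the upper bound, take
$$
V(k)=\gamma^2\sum_{j=1}^L\frac{L+1-j}{L}\,b(k-j)^2,\qquad q(k)=\frac{\gamma^2}{L}\sum_{j=1}^Lb(k-j)^2-|u(k)|^2 .
$$
Then $s(k)-V(k+1)+V(k)=q(k)+\gamma^2|a(k)|^2$, so (Q1)–(Q3) hold. Let $u(k)$ be the projection of $x(k)$ onto the feasible ball. As $L\to\infty$, the radius tends to $\gamma$ in probability. By dominated convergence, the cost tends to
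$$
\mathbb E(\sigma|G|-\gamma)_+^2=\sigma^2\exp\big(-(1+o(1))\gamma^2/(2\sigma^2)\big).\qquad∎
$$
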